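# Critical Loads and Cube-Root Stabilization of an Inverted Flexible Pendulum Fixed to a Cart

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy shaping controllers for an ultra-flexible pendulum on a cart have been designed for a single bending mode, which the cart is able to excite. We ask whether every such pendulum can be balanced when all the modes and the exact geometry are retained. The model is a uniform, planar, inextensible beam with a positive tip mass and positive Kelvin–Voigt friction, clamped to a cart whose acceleration is the input. For every tip mass and friction coefficient there is an infinite discrete set of loads at which the linearized pendulum can fall without exerting a horizontal force on the cart. At these loads no smooth state feedback makes the upright position stable. For a heavy tip and light friction, such loads occur near 10, 26 and 34 times the first buckling load. Nevertheless, pendulum and cart can be locally stabilized at every load, using the full state. At the loads above, and at the buckling loads, a sampled feedback that shakes the cart at two frequencies gives exponential convergence, with a transient bounded by a multiple of the cube root of the initial error. No input improves the exponent $1/3$. At all other loads a linear feedback is enough.

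## 1. Introduction

A slender beam that carries a tip mass and is clamped upright on a cart is a basic example of a compliant underactuated mechanism. Above its buckling load the vertical position is unstable, and the only remedy is to move the cart. Gandhi, Borja and Ortega [1] designed an energy shaping PID for this task, based on the one-mode model of [2]. A robust energy shaping design was given in [3], and related soft pendula are treated in [4, 5]. These designs use finite-dimensional models. For the linear beam equation without gravity, with a tip mass and a moving clamp, approximate controllability was recently proved in [6].

The stability proof of [1] rests on two nondegeneracy properties of the retained mode. Its stiffness at the upright position is not zero, and neither is the coefficient $G_\theta$ that couples it to the cart. The true mode shapes, however, change with the load. It is therefore natural to ask whether the coupling of a falling mode can vanish and, if it can, whether the pendulum can still be balanced. To the best of our knowledge these questions have not been raised before.

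This paper answers both for the nonlinear distributed model with a tip mass and internal friction. The linearization fails to be stabilizable exactly on a discrete set of *critical loads*. This set consists of the buckling loads and of infinitely many loads at which an unstable mode has zero coupling. At every critical load, however many modes are lost, the cubic inertial terms restore local stabilizability. The best exponent in the local estimate $\|x(t)\|\le C\|x(0)\|^\gamma e^{-\alpha t}$ is $\gamma=1/3$ on the critical set and $\gamma=1$ off it.

The closest earlier results concern other systems. Critical loads are analogous to Rosier's critical lengths for the Korteweg–de Vries equation [7]. A critical set made of sums of two squares, like the one we obtain for a heavy tip, was found by Cerpa for the Kuramoto–Sivashinsky equation [8]. We borrow from Coron and Crépeau [9] the idea of recovering the lost directions from a third order expansion. Second order expansions were used for stabilization in [10], by time-varying feedback, and in [11], in open loop. In [9–11] the lost modes are neutral or stable, whereas here they may grow exponentially. For ordinary differential equations, Hölder stabilization of an unstable uncontrollable mode goes back to Kawski's planar example [12], and a mechanical example is given in [13]. Our excitation uses harmonic mixing, an effect familiar from ratchets [14]. The main new step is a boundary layer calculation at the clamp, which shows that this effect acts on every lost mode.

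Section 2 gives the model and states the problem. The critical loads are studied in Section 3. Section 4 constructs the controller and proves the main result, and Section 5 lists some open questions. Two asymptotic estimates are proved in the appendices.

**Notation:** Primes and dots denote derivatives with respect to arc length $s\in[0,1]$ and time. We write $H^k:=H^k(0,1)$ and $(Jf)(s):=\int_0^sf$. The bracket $\langle f,h\rangle:=\int_0^1fh$ is bilinear, and it also denotes the pairing of $H^1$ with its dual. The letters $c,C$ denote positive constants that may change from line to line.

## 2. System Dynamics and Problem Formulation

### 2.1. Geometrically exact model

We choose units in which the length, the mass per unit length and the bending stiffness of the beam equal one. Three parameters remain: the tip mass $M>0$, the dimensionless gravity $g>0$, which we call the *load*, and the friction coefficient $\nu>0$.

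Let $z$ be the cart position and $\theta(s,t)$ the angle between the beam and the upward vertical. The centreline is $(z+J\sin\theta,\;J\cos\theta)$, so the constant length constraint of [1, 2] holds identically. The mass above the point $s$ is $m(s):=M+1-s$. The inertia operator is

$$
(Df)(s):=\int_0^1m(\max\{s,r\})f(r)\,dr,\qquad \langle Df,h\rangle=\langle Jf,Jh\rangle+M\,Jf(1)\,Jh(1). \tag{1}
$$

The horizontal and vertical momenta of the part of the pendulum above $s$ are

$$
P_1:=m\dot z+D(\dot\theta\cos\theta),\qquad P_2:=-D(\dot\theta\sin\theta).
$$

The potential energy is $\int_0^1(\frac12\theta'^2+gm\cos\theta)\,ds$, and the bending moment, including friction, is $\theta'+\nu\dot\theta'$. As in [1] after partial feedback linearization, the input $u$ is the cart acceleration. With $A\theta:=-\theta''$, the principle of virtual work gives

$$
\dot P_1\cos\theta-(\dot P_2+gm)\sin\theta+A(\theta+\nu\dot\theta)=0,\qquad \ddot z=u, \tag{2}
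$$

where $\theta(0,t)=\theta'(1,t)=0$. The linearization at the upright position is

$$
D\ddot\theta+A(\theta+\nu\dot\theta)-gm\theta=-mu,\qquad \ddot z=u. \tag{3}
$$

### 2.2. State space

Define

$$
\mathcal V:=\{\theta\in H^1:\theta(0)=0\},\qquad \mathcal D:=\{\theta\in H^3:\theta(0)=\theta'(1)=0\},\qquad \mathcal H:=(H^1)^*.
$$

If $h=Df$, then $\langle h',\psi'\rangle+h(1)\psi(1)/M=\langle f,\psi\rangle$ for all $\psi\in H^1$. Hence $D$ extends to an isomorphism $\mathcal H\to H^1$. We give $\mathcal H$ the inner product $\langle D\cdot,\cdot\rangle$, with norm $|\cdot|_{\mathcal H}$.

Since $A:\mathcal D\to H^1$ is an isomorphism, $\mathcal A:=D^{-1}A$ is positive and self-adjoint in $\mathcal H$. It has domain $\mathcal D$, form domain $\mathcal V$ and compact resolvent.

The state is $x:=(\theta,\dot\theta,z,\dot z)\in\mathcal X:=\mathcal D\times\mathcal V\times\mathbb R^2$, with norm $\|x\|$. A *solution* on $[0,T]$ is a pair $(\theta,z)$ that satisfies (2) and belongs to

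$$
\mathbb E_T:=\big[H^1(0,T;\mathcal D)\cap H^2(0,T;\mathcal H)\big]\times H^2(0,T).
$$

Its state is continuous in $\mathcal X$, and we include $\sup_t\|x(t)\|$ in the norm of $\mathbb E_T$.

**Lemma 1.** *Fix $T>0$ and let $u=f(x)+v$, where $f:\mathcal X\to\mathbb R$ is smooth and $f(0)=0$. For small $(x(0),v)\in\mathcal X\times L^2(0,T)$, the system (2) has a unique solution on $[0,T]$. It depends smoothly on these data and on $g$, and its derivative at zero data solves the linearized closed loop. If $f$ is linear, the solution is odd in the data.*

*Proof.* We have $\dot P_1=m\ddot z+D(\ddot\theta\cos\theta-\dot\theta^2\sin\theta)$, and a similar formula for $\dot P_2$. The space $H^1$ is an algebra that acts boundedly on $\mathcal H$. Thus the left side of the first equation in (2) is a smooth odd map $\mathbb E_T\to L^2(0,T;H^1)$.

In the linearized closed loop with a source term, $w:=\dot\theta$ satisfies $\dot w+\nu\mathcal Aw=Lx+d$. Here $L:\mathcal X\to\mathcal H$ is bounded and $d\in L^2(0,T;\mathcal H)$. By the spectral theorem, the map $w\mapsto(\dot w+\nu\mathcal Aw,\,w(0))$ is an isomorphism from $L^2(0,T;\mathcal D)\cap H^1(0,T;\mathcal H)$ onto $L^2(0,T;\mathcal H)\times\mathcal V$. The term $Lx$ and the remaining equations are handled by contraction on short intervals. The linearized problem is therefore invertible, and the implicit function theorem gives a unique small solution with the stated properties.

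Finally, the $\mathbb E_t$ norm $\rho(t)$ of any solution is continuous in $t$. While it is small, it obeys $\rho\le C(\|x(0)\|+\|v\|_{L^2})+C\rho^2$, with $C$ independent of $t\le T$. So every solution with small data is small. ∎

**Problem formulation:** For given $M$, $\nu$ and $g$, decide whether there are $C,\alpha,\gamma>0$ such that every sufficiently small initial state admits an input for which

$$
\|x(t)\|\le C\|x(0)\|^\gamma e^{-\alpha t},\qquad t\ge0. \tag{4}
$$

If so, find the largest $\gamma$ and a feedback that attains it.

**Remark 1.** Setting $t=0$ shows that $\gamma\le1$. For any $\gamma>0$, the estimate (4) implies local asymptotic stability of the upright pendulum with the cart at rest at $z=0$.

## 3. Critical Loads

This section is also valid for $\nu=0$.

### 3.1. Hidden modes

Let $Q(\lambda):=\lambda^2D+(1+\nu\lambda)A-gm$. A *hidden mode* is a pair formed by a rate $\sigma\ge0$ and a real nonzero $\phi\in\mathcal D$ such that

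$$
Q(\sigma)\phi=0,\qquad \sigma\langle m,\phi\rangle=0. \tag{5}
$$

Then $\theta=e^{\sigma t}\phi$, $z=0$ solves (3). The horizontal force that this motion exerts on the cart is $-\sigma^2\langle m,\phi\rangle e^{\sigma t}=0$.

Let $\mathcal C_0$ and $\mathcal C_+$ be the sets of loads having a hidden mode with $\sigma=0$ and with $\sigma>0$, respectively. The *critical set* is $\mathcal C:=\mathcal C_0\cup\mathcal C_+$. The set $\mathcal C_0$ consists of the buckling loads $g_1<g_2<\dots$, which are the simple eigenvalues of the Sturm–Liouville problem $A\phi=gm\phi$.

To describe $\mathcal C_+$ we use the variables

$$
\hat g:=\frac{g}{1+\nu\sigma},\qquad \mu:=\frac{\sigma^2}{1+\nu\sigma}. \tag{6}
$$

The map $(g,\sigma)\mapsto(\hat g,\mu)$ is a bijection of the open positive quadrant. Put $F:=J^2\phi$. Then $D\phi=\langle m,\phi\rangle-F$ and $\langle m,\phi\rangle=F(1)+MF'(1)$. Hence, for $\sigma>0$ and up to scaling, (5) is equivalent to

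$$
F''''+\hat g\,mF''+\mu F=0,\qquad F(0)=F'(0)=F''(0)=0,\quad F'''(0)=1, \tag{7}
$$

$$
F'''(1)=0,\qquad F(1)+MF'(1)=0. \tag{8}
$$

In particular, a hidden mode has $\phi'(0)\ne0$ and is determined by its rate up to scaling. This is also true when $\sigma=0$. From now on we normalize $\phi'(0)=1$.

**Remark 2.** If (3) is projected on a single shape $\phi$, the coefficient of $u$ is $-\langle m,\phi\rangle$, which is the number $G_\theta(0)$ of [1]. Thus $\mathcal C_0$ and $\mathcal C_+$ correspond to the failure of the two properties recalled in the introduction. Along a hidden mode, the linearizations of both passive outputs of [1] vanish identically.

### 3.2. Existence and location

**Proposition 1.** *Let $M>0$ and $\nu\ge0$.*

*(i) A bounded interval contains finitely many critical loads. Each has finitely many normalized hidden modes, and their rates are distinct.*

*(ii) The set $\mathcal C_+$ is infinite.*

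*(iii) Fix $\nu$ and odd integers $0<j<k$. Let $\sigma_{jk}$ be the positive root of $\sigma^2=(\pi^2jk/4)^2(1+\nu\sigma)$. For all large $M$ there is $g_{jk}\in\mathcal C_+$ such that*

$$
\lim_{M\to\infty}\frac{g_{jk}}{g_1}=(j^2+k^2)(1+\nu\sigma_{jk}).
$$

*Proof.* (i) The operators $D^{-1}(A-\hat gm)$, $\hat g\in\mathbb R$, form an analytic self-adjoint family in $\mathcal H$ with fixed domain and compact resolvent. By [15, Theorem VII.3.9], such a family has an orthonormal eigenbasis $\psi_k(\hat g)$ and eigenvalues $\Lambda_k(\hat g)$ that are analytic on $\mathbb R$. Since $d\Lambda_k/d\hat g=-\langle m\psi_k,\psi_k\rangle<0$, only finitely many branches take negative values on a given interval $[0,G]$.

A solution of (7), (8) gives an eigenfunction with eigenvalue $-\mu<0$ and $\langle m,\phi\rangle=0$. For $\hat g\le G$, it therefore requires that one of finitely many analytic functions vanishes at $\hat g$. These functions are $\langle m,\psi_k\rangle$ and $\Lambda_k-\Lambda_l$, $k\ne l$.

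Suppose that one of them vanishes identically. Then at $\hat g=0$ some eigenfunction satisfies $\langle m,\phi\rangle=0$, so (7), (8) hold with $F''''=\Lambda F$ and $\Lambda>0$. But the Taylor coefficients of this $F$ are nonnegative, so $F'''(1)\ge1$, a contradiction. There are thus finitely many pairs $(\hat g,\mu)$ with $\hat g\le G$. Since $\hat g\le g$, the claim follows.

(ii) Set $\hat g=\kappa^2$ and $\mu=\kappa^4\tau$, with $\tau$ in a fixed nondegenerate compact subinterval of $(0,M^2/4)$. The equation $k^4-m(s)k^2+\tau=0$ has two positive roots $k_1(s,\tau)<k_2(s,\tau)$. Define the phases $S_l:=\kappa\int_0^1k_l\,ds$.

Appendix A shows that, uniformly in $\tau$ as $\kappa\to\infty$, the solution of (7) satisfies $\kappa^3F(1)=O(1)$ and

$$
\begin{bmatrix}\kappa^2F'(1)\\ F'''(1)\end{bmatrix}
=\begin{bmatrix}d_1&d_2\\-k_1(1,\tau)^2d_1&-k_2(1,\tau)^2d_2\end{bmatrix}
\begin{bmatrix}\cos S_1\\ \cos S_2\end{bmatrix}+O(\kappa^{-1}). \tag{9}
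$$

Here $d_1,d_2$ are real, continuous, nowhere vanishing functions of $\tau$. The matrix is uniformly invertible. Hence (8) is equivalent to

$$
\cos S_l=\varepsilon_l(\kappa,\tau),\qquad l=1,2,
$$

with continuous real functions $\varepsilon_l=O(\kappa^{-1})$.

The root $k_1$ increases strictly with $\tau$ and $k_2$ decreases. Therefore $(\kappa,\tau)\mapsto(S_1,S_2)$ is a homeomorphism onto a sector with nonempty interior. This sector contains squares $[n_1\pi,(n_1+1)\pi]\times[n_2\pi,(n_2+1)\pi]$, with $n_1,n_2$ integers, arbitrarily far from the origin. On a distant square, $\cos S_l-\varepsilon_l$ has opposite signs on the two sides where $S_l$ is constant. The Poincaré–Miranda theorem gives a common zero in each such square. The corresponding loads satisfy $g\ge\kappa^2\to\infty$.

(iii) Put $\epsilon:=1/M$, and write $M\hat g=S_1^2+S_2^2$ and $\mu=S_1^2S_2^2$ with $0<S_1<S_2$. The coefficient of $F''$ in (7) becomes $(S_1^2+S_2^2)(1+\epsilon(1-s))$, and (8) becomes $F'''(1)=F'(1)+\epsilon F(1)=0$. At $\epsilon=0$,

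$$
F'(s)=\frac{\cos S_1s-\cos S_2s}{S_2^2-S_1^2}.
$$

The two boundary expressions are then an invertible matrix times $(\cos S_1,\cos S_2)^\top$. So $(S_1,S_2)=(j\pi/2,k\pi/2)$ is a nondegenerate zero, and it persists for small $\epsilon$. Rayleigh's quotient gives $\pi^2/(4(M+1))\le g_1\le\pi^2/(4M)$, and (6) yields the limit. ∎

**Remark 3.** As $\nu\to0$ the limits in (iii) tend to $10,26,34,50,58,\dots$, the sums of two distinct odd squares. The corresponding ratios for the buckling loads are $1,9,25,49,\dots$.

**Remark 4.** For a hidden mode with $\sigma>0$, let $\bar\phi:=\int_0^1\phi$. Since $\langle m,\phi\rangle=0$, Wirtinger's inequality gives

$$
\int_0^1\phi'^2<g\int_0^1m\phi^2\le g\int_0^1m(\phi-\bar\phi)^2\le\frac{g(M+1)}{\pi^2}\int_0^1\phi'^2.
$$

Hence $g(M+1)>\pi^2$ on $\mathcal C_+$. The parameters tabulated in [1] give $M\approx1.34$ and $g\approx1.95$, so $g\notin\mathcal C_+$. They also give $g_1\le\pi^2/(4M)<g<9\pi^2/(4(M+1))\le g_2$. That pendulum is therefore not critical.

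## 4. Balancing Control

The design has three steps. A linear feedback stabilizes everything except the hidden modes. We then derive the cubic equation that governs a hidden mode. Finally, we find a cart motion that drives this equation in either direction, and we set its amplitude from samples of the state.

Let $(\sigma_j,\phi_j)$, $j=1,\dots,n$, be the hidden modes of the load $g$, ordered so that $\sigma_1>\dots>\sigma_n\ge0$. For a noncritical load, $n=0$.

### 4.1. Linear inner loop

Let $\operatorname{Re}\lambda\ge0$. The operator $Q(\lambda):\mathcal D\to H^1$ is a compact perturbation of the isomorphism $(1+\nu\lambda)A$, and it is symmetric for $\langle\cdot,\cdot\rangle$. It thus has index zero, and the annihilator of its range in $\mathcal H$ equals its kernel. Moreover,

$$
\operatorname{Im}\langle Q(\lambda)\psi,\bar\psi\rangle=\operatorname{Im}\lambda\,\big(2\operatorname{Re}\lambda\,\langle D\psi,\bar\psi\rangle+\nu\langle A\psi,\bar\psi\rangle\big),
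$$

where $\bar\psi$ is the complex conjugate. So $Q(\lambda)$ is invertible if $\lambda$ is not real.

Define

$$
\xi_j(x):=\langle D\dot\theta+m\dot z,\phi_j\rangle+\langle(\sigma_jD+\nu A)\phi_j,\theta\rangle,\qquad e_j:=(\phi_j,\sigma_j\phi_j,0,0).
$$

By (5), every solution of (3) satisfies $\dot\xi_j=\sigma_j\xi_j$, whatever the input. Applying this to $e^{\sigma_kt}e_k$ shows that $\xi_j(e_k)=0$ for $k\ne j$. Also $\xi_j(e_j)=\langle(2\sigma_jD+\nu A)\phi_j,\phi_j\rangle>0$. Therefore

$$
\mathcal X=\mathcal Y\oplus\operatorname{span}\{e_1,\dots,e_n\},\qquad \mathcal Y:=\bigcap_j\ker\xi_j,
$$

and $\mathcal Y$ is invariant for (3). Let $\Pi$ be the associated projection onto $\mathcal Y$.

**Lemma 2.** *There are a bounded linear functional $K$ on $\mathcal X$ and $\alpha>0$ such that the solutions of (3) with $u=Kx+v$ and $x(t_0)\in\mathcal Y$ satisfy*

$$
\|x(t)\|^2\le Ce^{-2\alpha(t-t_0)}\|x(t_0)\|^2+C\int_{t_0}^te^{-2\alpha(t-r)}v(r)^2\,dr. \tag{10}
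$$

*Proof.* We first work in $\mathcal X_0:=\mathcal D\times\mathcal H\times\mathbb R^2$ and write $w=\dot\theta$. There (3) reads $\dot x=\mathbf Ax+\mathbf Bu$, with $\mathbf B=(0,-D^{-1}m,0,1)\in\mathcal X_0$. The equations $\dot\theta=w$, $\dot w=-\nu\mathcal Aw$ define a strongly continuous semigroup on $\mathcal D\times\mathcal H$. The remaining terms are bounded, so $\mathbf A$ is a generator.

Without gravity and input, the function

$$
E:=\tfrac12|w+\nu\mathcal A\theta|_{\mathcal H}^2+\tfrac12|w|_{\mathcal H}^2+|\mathcal A^{1/2}\theta|_{\mathcal H}^2
$$

satisfies $\dot E=-\nu|\mathcal A\theta|_{\mathcal H}^2-\nu|\mathcal A^{1/2}w|_{\mathcal H}^2\le-cE$. It is equivalent to the squared norm of $\mathcal D\times\mathcal H$. The gravity term and the cart block are compact. Hence $\mathbf A$ is a compact perturbation of the generator of an exponentially stable semigroup.

For such a generator, the space splits into an exponentially stable invariant part and a finite-dimensional invariant part with spectrum in $\operatorname{Re}\lambda\ge0$ [16, Section V.3]. The splitting passes to the common kernel $\mathcal Y_0$ of the $\xi_j$ in $\mathcal X_0$, which contains $\mathbf B$.

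We check the Hautus condition on $\mathcal Y_0$. Let $\eta$ be a bounded complex functional on $\mathcal Y_0$ with $\eta\mathbf A=\lambda\eta$, $\operatorname{Re}\lambda\ge0$ and $\eta\mathbf B=0$. Extend it by zero on the eigenvectors $e_j$, and write

$$
\eta(x)=\eta_1(\theta)+\langle Dw,\phi\rangle+c_1z+c_2\dot z,\qquad \phi\in\mathcal H.
$$

Comparing coefficients gives, for all $\theta\in\mathcal D$,

$$
\eta_1(\theta)=\langle(\lambda D+\nu A)\theta,\phi\rangle,\quad \langle Q(\lambda)\theta,\phi\rangle=0,\quad c_2=\langle m,\phi\rangle,\quad c_1=\lambda c_2,\quad \lambda c_1=0.
$$

Thus $\phi\in\ker Q(\lambda)$ and $\lambda\langle m,\phi\rangle=0$. If $\phi=0$, then $\eta=0$. Otherwise $\lambda$ is real, so $\lambda=\sigma_j$ and $\phi$ is a multiple of $\phi_j$ for some $j$. Then $\eta$ is a multiple of $\xi_j$, and again it vanishes on $\mathcal Y_0$.

The finite-dimensional part of $\mathcal Y_0$ is therefore controllable. Pole placement on it gives $K$, and (10) holds in the norm of $\mathcal X_0$. Finally, multiplying the equation for $w$ by $\mathcal Aw$ gives

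$$
\frac d{dt}|\mathcal A^{1/2}w|_{\mathcal H}^2\le-c|\mathcal A^{1/2}w|_{\mathcal H}^2+C\big(\|x\|_{\mathcal X_0}^2+v^2\big).
$$

This yields (10) in the norm of $\mathcal X$, after decreasing $\alpha$. ∎

### 4.2. Nonlinear dynamics of a hidden mode

In this subsection and the next we drop the index $j$. Let $p:=P_1\cos\theta-P_2\sin\theta$ be the momentum conjugate to $\theta$, and let $h:=D\dot\theta+m\dot z$ be its linear part. Define

$$
\Xi(x):=\langle p,\phi\rangle+\langle(\sigma D+\nu A)\phi,\theta\rangle,\qquad |x|_0:=\|\theta\|_{L^\infty}+\|\dot\theta\|_{L^1}+|\dot z|.
$$

The advantage of $\Xi$ over $\xi$ is that the input does not appear in its derivative.

**Lemma 3.** *Let $(\sigma,\phi)$ be a hidden mode of a load $g_*$. Every solution of (2), with any load $g$ and any input, satisfies*

$$
\dot\Xi=\sigma\Xi+(g-g_*)\langle m\sin\theta,\phi\rangle+R(x). \tag{11}
$$

*The function $R$ does not depend on $g$, and $|R(x)|+|\Xi(x)-\xi(x)|\le C|x|_0^3$ for all $x$. Near the origin, $R=N+O(\|x\|^5)$, where $N$ is the bounded cubic form*

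$$
N(x):=\Big\langle\dot\theta D(\theta\dot\theta)-\theta\dot\theta h-\tfrac16g_*m\theta^3+\sigma\big[\tfrac12\theta^2h+\tfrac12D(\theta^2\dot\theta)-\theta D(\theta\dot\theta)\big],\phi\Big\rangle. \tag{12}
$$

*Proof.* By (2),

$$
\dot p=gm\sin\theta-A(\theta+\nu\dot\theta)-\dot\theta(P_1\sin\theta+P_2\cos\theta).
$$

By (5), $(\sigma^2D+\nu\sigma A)\phi=(g_*m-A)\phi$ and $\sigma\langle D\dot\theta,\phi\rangle=\sigma\langle h,\phi\rangle$. Substitution gives (11) with

$$
R(x)=\big\langle g_*m(\sin\theta-\theta)-\dot\theta(P_1\sin\theta+P_2\cos\theta)-\sigma(p-h),\phi\big\rangle.
$$

The operator $D$ is bounded from $L^1$ to $L^\infty$. Hence $|P_1|\le C|x|_0$, $|P_2|\le C|x|_0^2$ and $|p-h|\le C|x|_0^3$, which proves the bound. Expanding the sines and cosines gives (12). ∎

### 4.3. Two-frequency excitation

We return to $g=g_*$. For $\omega>0$ put

$$
\lambda_1:=\frac\sigma3+i\omega,\qquad \lambda_2:=\frac\sigma3-2i\omega,\qquad \Theta_l:=-\lambda_l^2Q(\lambda_l)^{-1}m,\qquad X_l:=(\Theta_l,\lambda_l\Theta_l,1,\lambda_l).
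$$

Then $X_le^{\lambda_lt}$ solves (3) with $z=e^{\lambda_lt}$. For $\beta\in\mathbb C$ consider the real solution

$$
\bar x(t):=2\operatorname{Re}\big(X_1e^{\lambda_1t}+\beta X_2e^{\lambda_2t}\big). \tag{13}
$$

It lies in $\mathcal Y$, because $(\lambda_l-\sigma_k)\xi_k(X_l)=0$ for every $k$.

The function $e^{-\sigma t}N(\bar x(t))$ is periodic. Among the frequencies $\pm\omega,\pm2\omega$, the only triples with sum zero are $\pm(\omega,\omega,-2\omega)$. The mean of this function is therefore $2\operatorname{Re}(\beta H)$, where $H(\omega)$ is the coefficient of $a_1^2a_2$ in $N(a_1X_1+a_2X_2)$.

**Lemma 4.** *For every hidden mode,*

$$
\lim_{\omega\to\infty}\frac{H(\omega)}{\omega^2}=-(M+1)\frac{7+2\varrho^3}{3\varrho}\ne0,\qquad \varrho:=2^{1/4}e^{-i\pi/4}.
$$

*Proof.* At high frequency the bending is concentrated in a layer of width $\ell:=(\nu/\omega)^{1/4}$ at the clamp. Define $q_1,q_2$ by $4q_1^4=i$, $4q_2^4=-2i$ and $\arg q_1=-\arg q_2=\pi/8$, so that $q_2/q_1=\varrho$. Appendix B proves that, for $l=1,2$ and $k=0,1,2$,

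$$
\|\Theta_l\|_{L^\infty}=O(\ell^{-1}),\qquad \int_0^1s^k|\Theta_l|\,ds=O(\ell^k),\qquad \|D\Theta_l+m\|_{L^\infty}=O(\ell), \tag{14}
$$

$$
\ell\int_0^1\Theta_1\Theta_l\,ds\to\frac{2q_1^2q_l^2}{(q_1+q_l)(q_1^2+q_l^2)},\qquad \frac1\ell\int_0^1s\,\Theta_l\,ds\to-\frac1{q_l}. \tag{15}
$$

Take $x=a_1X_1+a_2X_2$ with $|a_1|,|a_2|\le1$. We have $\phi(s)=s+O(s^2)$ and $\|h\|_{L^\infty}=O(\omega\ell)$. By (14), the five terms of (12) that follow the first have the respective orders

$$
\omega^2\ell,\qquad \ell^{-1},\qquad \omega\ell,\qquad \omega\ell^{-2},\qquad \omega.
$$

All of these are $O(\omega^2\ell)$. In the first term, replace $\phi$ by $s$, and replace the kernel $M+1-\max\{s,r\}$ of $D$ by $M+1$. By (14), the error is again $O(\omega^2\ell)$. Thus

$$
N(x)=(M+1)\int_0^1\theta\dot\theta\,ds\int_0^1s\dot\theta\,ds+O(\omega^2\ell).
$$

Extracting the coefficient of $a_1^2a_2$, we get

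$$
\frac{H}{M+1}=\lambda_1\lambda_2\int_0^1\Theta_1^2\int_0^1s\Theta_2+\lambda_1(\lambda_1+\lambda_2)\int_0^1\Theta_1\Theta_2\int_0^1s\Theta_1+O(\omega^2\ell).
$$

Now $\lambda_1\lambda_2\sim2\omega^2$ and $\lambda_1(\lambda_1+\lambda_2)\sim\omega^2$. Using (15) and $\varrho^4=-2$,

$$
\frac{H}{(M+1)\omega^2}\to-\frac1\varrho-\frac{2\varrho^2}{(1+\varrho)(1+\varrho^2)}=-\frac1\varrho-\frac{2\varrho^2(1-\varrho)}3=-\frac{7+2\varrho^3}{3\varrho}.
$$

This is not zero, since $|2\varrho^3|=2^{7/4}<7$. ∎

**Remark 5.** The leading term has a mechanical meaning. Bending of the layer lowers and raises the whole mass above it, and the resulting vertical inertial force acts back on the bent layer. The only feature of $\phi$ that enters the limit is its curvature at the clamp, which is never zero for a hidden mode.

### 4.4. Sampled controller

Fix $\omega$ so large that $H_j(\omega)\ne0$ for all $j$. For $b_j\in[-1,1]$, let $\bar x_j$ be the solution (13) for the $j$-th mode with $\beta=b_j/(2H_j)$. Then $e^{-\sigma_jt}N_j(\bar x_j)$ has mean $b_j$. Let $\bar u_j$ be the corresponding cart acceleration, and set $v_j:=\bar u_j-K\bar x_j$. Both $\bar x_j$ and $v_j$ are affine in $b_j$ and bounded by $Ce^{\sigma_jt/3}$.

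We treat the modes one after another, starting with the fastest. Given times $0=T_0<T_1<\dots<T_n<T$ and $b\in[-1,1]^n$, define

$$
v^b(t):=v_j(t)\ \text{ on }[T_{j-1},T_j),\qquad v^b(t):=0\ \text{ for }t\ge T_n.
$$

For $y\in\mathcal Y$ with $\|y\|\le1$, let $Y(t)$ solve (3) with $u=Kx+v^b$ and $Y(0)=y$.

**Lemma 5.** *The times can be chosen so that $\|Y(T)\|\le1/4$ for all such $y$ and $b$, and so that, for every such $y$ and every $\eta\in[-1,1]^n$, the equations*

$$
\eta_j+\int_0^Te^{-\sigma_jt}N_j(Y(t))\,dt=0,\qquad j=1,\dots,n, \tag{16}
$$

*have a unique solution $b=b(y,\eta)\in[-1,1]^n$. This solution is Lipschitz in $(y,\eta)$.*

*Proof.* Write the integral in (16) as $(T_j-T_{j-1})b_j+r_j(y,b)$. Let $C_j$ denote constants that may depend on $T_1,\dots,T_{j-1}$, but not on $T_j,\dots,T_n,T,y$ or $b$. We claim that $|r_j|\le C_j$.

On $[0,T_{j-1}]$ we have $\|Y\|\le C_j$, so this interval contributes at most $C_j$.

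On $[T_{j-1},T_j]$ the difference $Y-\bar x_j$ lies in $\mathcal Y$ and solves the closed loop with $v=0$. By (10), $\|Y-\bar x_j\|\le C_je^{-\alpha t}$. Hence

$$
e^{-\sigma_jt}\,|N_j(Y)-N_j(\bar x_j)|\le C_je^{-\alpha t}.
$$

Since $e^{-\sigma_jt}N_j(\bar x_j)$ is periodic with mean $b_j$, this interval contributes $(T_j-T_{j-1})b_j$, up to an error of at most $C_j$.

For $t\ge T_j$, the estimate (10) gives

$$
\|Y(t)\|\le C_je^{\sigma_jT_j/3}e^{-\alpha(t-T_j)}+Ce^{\sigma_{j+1}t/3},
$$

where the last term is absent if $j=n$. As $\sigma_{j+1}<\sigma_j$, we get $\int_{T_j}^\infty e^{-\sigma_jt}\|Y\|^3dt\le C_j$. This proves the claim.

The function $r_j$ is a polynomial of degree at most three in $(y,b)$. It is bounded by $C_j$ on the unit ball of $\mathcal Y\times\mathbb R^n$ for the maximum norm. By polarization of its homogeneous parts, it is $C_j$-Lipschitz there, after enlarging $C_j$ by an absolute factor.

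Choose $T_1,\dots,T_n$ successively so that $T_j-T_{j-1}\ge2(1+C_j)$. Then use (10) to choose $T$ with $\|Y(T)\|\le1/4$. The equations (16) read

$$
b_j=-\frac{\eta_j+r_j(y,b)}{T_j-T_{j-1}}.
$$

The right side is a contraction of $[-1,1]^n$ and is Lipschitz in $(y,\eta)$. This gives the remaining assertions. ∎

For $x\ne0$ near the origin, define

$$
a(x):=\|\Pi x\|+\sum_{j=1}^n|\Xi_j(x)|^{1/3},\qquad b(x):=b\left(\frac{\Pi x}{a(x)},\frac{(\Xi_1(x),\dots,\Xi_n(x))}{a(x)^3}\right).
$$

Lemma 3 gives $\|x-\Pi x\|\le C\sum_j|\xi_j(x)|\le C(a(x)^3+\|x\|^3)$. Therefore, near the origin,

$$
\tfrac12\|x\|\le a(x)\le C\|x\|^{1/3},\qquad \|x-\Pi x\|\le Ca(x)^3. \tag{17}
$$

In particular $b(x)$ is well defined. With $x_k:=x(kT)$, the controller is

$$
u(t)=Kx(t)+a(x_k)\,v^{b(x_k)}(t-kT),\qquad kT\le t<(k+1)T. \tag{18}
$$

The second term is taken to be zero when $x_k=0$. It depends continuously on $x_k$. If $n=0$, then (18) reduces to $u=Kx$ and $a(x)=\|x\|$.

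### 4.5. Main stability result

**Proposition 2.** *Consider the system (2) with $M,\nu,g>0$.*

*(i) If $g\notin\mathcal C$, the feedback $u=Kx$ ensures (4) with $\gamma=1$ for all sufficiently small initial states.*

*(ii) If $g\in\mathcal C$, the controller (18) ensures (4) with $\gamma=1/3$ for all sufficiently small initial states, and $|u(t)|$ obeys a bound of the same form. No choice of inputs achieves (4) with $\gamma>1/3$.*

*(iii) If $g\in\mathcal C_+$, the origin is unstable for every feedback $u=f(x)$ that is smooth on $\mathcal X$ and has $f(0)=0$.*

*(iv) Let $(\sigma,\phi)$ be a hidden mode of a load $g_*$, with $\sigma>0$. There is $c>0$ such that, for every load $g$, every $\epsilon>0$ and every input, a solution on $[0,\infty)$ with $x(0)=(\epsilon\phi,0,0,0)$ satisfies*

$$
\sup_{t\ge0}|x(t)|_0\ge c\min\left\{\epsilon^{1/3},\frac{\epsilon}{|g-g_*|}\right\},
$$

*where the second entry is $+\infty$ if $g=g_*$.*

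*Proof.* We first prove the positive statements. Let $x(0)\ne0$ be small, and put

$$
a:=a(x(0)),\qquad y:=\Pi x(0)/a,\qquad \eta_j:=\Xi_j(x(0))/a^3.
$$

Let $Y$ be the linear trajectory associated with $y$ and $b(y,\eta)$. By (17), $x(0)=ay+O(a^3)$. The solution map of Lemma 1 is smooth and odd, so

$$
x(t)=aY(t)+O(a^3),\qquad 0\le t\le T.
$$

Integrating (11) with $g=g_*$ and using (16), we obtain

$$
e^{-\sigma_jT}\,\Xi_j(x(T))=a^3\left[\eta_j+\int_0^Te^{-\sigma_jt}N_j(Y)\,dt\right]+O(a^5)=O(a^5).
$$

Moreover, $\|\Pi x(T)\|\le a/4+O(a^3)$. Hence, for small $a$,

$$
a(x(T))\le\tfrac14a+O(a^{5/3})\le\tfrac12a. \tag{19}
$$

By (17) the argument can be repeated on each sampling interval. It gives

$$
\|x(t)\|+|u(t)|\le C\,a(x(0))\,2^{-t/T},\qquad t\ge0.
$$

If $n=0$, this is (i). If $n\ge1$, the first part of (ii) follows from (17).

For the lower bounds, let $(\sigma,\phi)$ be a hidden mode of $g_*$ and take $x(0)=(\epsilon\phi,0,0,0)$. Then $\Xi(x(0))=c_0\epsilon$, with $c_0:=\langle(\sigma D+\nu A)\phi,\phi\rangle>0$. Whenever $e^{-\sigma t}\Xi(x(t))\to0$, Lemma 3 gives

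$$
c_0\epsilon\le C\int_0^\infty e^{-\sigma t}\big(|g-g_*|\,|x(t)|_0+|x(t)|_0^3\big)\,dt. \tag{20}
$$

If $g=g_*$ and (4) holds, then (20) applies and yields $\epsilon\le C\epsilon^{3\gamma}$ for all small $\epsilon$. Thus $\gamma\le1/3$, which completes (ii).

If $\sigma>0$ and $\delta:=\sup_t|x(t)|_0$ is finite, then $\Xi$ is bounded and (20) applies again. It gives $\epsilon\le C(|g-g_*|\delta+\delta^3)$, which proves (iv).

For (iii), let $\Phi$ be the time-one map of the closed loop. It is smooth near the origin by Lemma 1. The linearized closed loop satisfies $\dot\xi_1=\sigma_1\xi_1$ with $\sigma_1>0$, so the derivative of $\Phi$ at the origin has spectral radius at least $e^{\sigma_1}>1$. On a Banach space, the origin is unstable for any map $x\mapsto Lx+O(\|x\|^2)$ whose linear part $L$ has spectral radius greater than one [17, Theorem 5.1.5]. This proves (iii). ∎

**Remark 6.** Statement (iv) shows that a critical load matters even when it is not met exactly. If (4) holds with $\gamma=1$ at a load $g$ near $g_*\in\mathcal C_+$, its constant $C$ is at least of order $1/|g-g_*|$, whatever the controller.

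**Remark 7.** The controller (18) tolerates a small error in the load. Suppose that it is designed for $g_*\in\mathcal C$ and applied at a nearby load $g$. By Lemmas 1 and 3, both $x(t)$ and $\Xi_j(x(T))$ acquire an additional error $O(|g-g_*|a)$. Then (19) becomes

$$
a(x(T))\le\tfrac12a+C(|g-g_*|a)^{1/3}\le\tfrac34a+C|g-g_*|^{1/2}.
$$

So small initial states give $\limsup_{t\to\infty}\|x(t)\|\le C|g-g_*|^{1/2}$.

## 5. Conclusions and Future Research

A uniform flexible pendulum with a tip mass and Kelvin–Voigt friction can be locally balanced on a cart at every load. Outside a discrete set of loads a linear feedback suffices. On that set the best transient is of the order of the cube root of the initial error, and a two-frequency excitation attains it. At infinitely many of these loads every smooth state feedback fails.

The controller is local and uses the full distributed state. Its constants have not been optimized, and it has not been tested numerically or experimentally. Friction is essential in Lemmas 1, 2 and 4, so stabilization of the frictionless pendulum remains open, although Proposition 1 covers its critical loads. We also do not know whether a continuous time-invariant feedback can replace (18), or whether the cart position and the strain at the clamp, which are the signals measured in [1], are sufficient for its implementation.

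## Appendix A. Details of the Large Load Asymptotics

We prove (9) by the classical WKB method. The vector $Z:=(\kappa^3F,\kappa^2F',\kappa F'',F''')^\top$ satisfies

$$
Z'=\kappa\,\mathsf C(s)Z,\qquad Z(0)=(0,0,0,1)^\top,
$$

where $\mathsf C$ is the companion matrix of $\chi(\zeta):=\zeta^4+m(s)\zeta^2+\tau$. The roots $\zeta_1,\dots,\zeta_4$ of $\chi$ are $\pm ik_1,\pm ik_2$. They are smooth and uniformly separated for $s\in[0,1]$ and $\tau$ in the chosen interval. Write

$$
Z=\sum_{l=1}^4c_l(s)\,e^{\kappa J\zeta_l}\,(1,\zeta_l,\zeta_l^2,\zeta_l^3)^\top.
$$

Inverting the Vandermonde matrix by Lagrange interpolation gives

$$
c_l(0)=\frac1{\chi_\zeta(\zeta_l)}\bigg|_{s=0},\qquad c_l'=-\sum_j\Gamma_{lj}\,e^{\kappa J(\zeta_j-\zeta_l)}c_j,\qquad \Gamma_{ll}=\frac{\chi_{\zeta\zeta}(\zeta_l)}{2\chi_\zeta(\zeta_l)}\,\zeta_l'.
$$

The functions $\Gamma_{lj}$ are smooth and independent of $\kappa$. The exponentials have modulus one, so $c_l$ and $c_l'$ are uniformly bounded by Gronwall's inequality. In particular $Z=O(1)$.

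Multiply the $l$-th equation by $e^{J\Gamma_{ll}}$ and integrate over $[0,1]$. One integration by parts in each term with $j\ne l$ gives

$$
c_l(1)=c_l(0)\exp\left(-\int_0^1\Gamma_{ll}\,ds\right)+O(\kappa^{-1}).
$$

The function $\Gamma_{ll}$ is real and is the same for two opposite roots. The number $c_l(0)$ is purely imaginary and nonzero, and it changes sign with the root. Hence the leading part of $\zeta_l(1)c_l(1)$ is real, nonzero and the same for two opposite roots. Call it $d_1/2$ for $\pm ik_1$ and $d_2/2$ for $\pm ik_2$. The second and fourth components of $Z(1)$ then give (9).

## Appendix B. The Boundary Layer at the Clamp

We prove (14) and (15). Fix $l\in\{1,2\}$ and put $w:=1+J\Theta_l$. By (1), the equation $Q(\lambda_l)\Theta_l=-\lambda_l^2m$ gives

$$
\lambda_l^2\big[\langle w,\psi\rangle+Mw(1)\psi(1)\big]+(1+\nu\lambda_l)\langle w'',\psi''\rangle-g\langle mw',\psi'\rangle=0
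$$

for all $\psi\in H^2$ with $\psi(0)=\psi'(0)=0$.

Set $L:=1/\ell$ and $W(y):=w(\ell y)$ for $0\le y\le L$. Primes on the rescaled functions denote derivatives in $y$. Then $W(0)=1$, $W'(0)=0$ and $\mathcal B(W,\Psi)=0$ whenever $\Psi(0)=\Psi'(0)=0$, where

$$
\mathcal B(W,\Psi):=\frac{\lambda_l^2\ell^4}{1+\nu\lambda_l}\left[\int_0^LW\Psi+ML\,W(L)\Psi(L)\right]+\int_0^LW''\Psi''-\frac{g\ell^2}{1+\nu\lambda_l}\int_0^Lm(\ell y)W'\Psi'.
$$

The first coefficient is $4q_l^4+O(\ell^4)$, and the last is $O(\ell^6)$. Introduce the norm

$$
\|\Psi\|_*^2:=\|\Psi\|_{H^2(0,L)}^2+ML|\Psi(L)|^2.
$$

The number $4q_l^4$ is purely imaginary and nonzero. Also $\|\Psi'\|_{L^2}\le C(\|\Psi\|_{L^2}+\|\Psi''\|_{L^2})$, uniformly for $L\ge1$. Hence $|\mathcal B(\Psi,\bar\Psi)|\ge c\|\Psi\|_*^2$ for large $\omega$.

The limiting profile is

$$
W_l(y):=e^{-q_ly}(\cos q_ly+\sin q_ly),\qquad W_l'(y)=-2q_le^{-q_ly}\sin q_ly.
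$$

It satisfies $W_l''''+4q_l^4W_l=0$, $W_l(0)=1$ and $W_l'(0)=0$. It decays exponentially together with its derivatives, because $\operatorname{Re}[(1\pm i)q_l]>0$. Integration by parts gives $|\mathcal B(W_l,\Psi)|\le C\ell^4\|\Psi\|_*$ for every admissible $\Psi$. Taking $\Psi=\overline{W-W_l}$, we obtain

$$
\|W-W_l\|_*=O(\ell^4).
$$

Consequently $W'-W_l'\to0$ in $L^2$ and in $L^\infty$. By the Cauchy–Schwarz inequality,

$$
\int_0^L(1+y)^2\big(|W-W_l|+|W'-W_l'|\big)\,dy=O(\ell^{3/2}).
$$

Now $\Theta_l(s)=\ell^{-1}W'(s/\ell)$ and $(D\Theta_l+m)(s)=\int_s^1w+Mw(1)$, with $w(1)=W(L)=O(\ell^4)$. This proves (14). The limits (15) follow from the same estimates and the elementary integrals

$$
\int_0^\infty W_1'W_l'\,dy=\frac{2q_1^2q_l^2}{(q_1+q_l)(q_1^2+q_l^2)},\qquad \int_0^\infty yW_l'\,dy=-\int_0^\infty W_l\,dy=-\frac1{q_l}.
$$
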